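# Tight Bounds for Distributed PageRank in Networks of Constant Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Sarma, Molla, Pandurangan and Upfal approximate PageRank with reset probability $\epsilon$ in $O(\log n/\epsilon)$ rounds. On undirected graphs they reduce this to $O(\sqrt{\log n}/\epsilon)$ by letting non-neighbors communicate directly. We determine how fast an algorithm can be when it has a small diameter to rely on instead of direct communication. Our results concern simple, unweighted, undirected networks with polylogarithmic bandwidth.

For every fixed $D\ge3$ and every $\frac{\log n}{n}\le\epsilon\le\frac12$, approximating all PageRanks with constant relative error at diameter at most $D$ takes
$$\tilde\Theta\big(\min\{\epsilon^{-1/2},\,n^{\gamma_D}\}\big)$$
rounds, where $\gamma_3=\frac16$, $\gamma_4=\frac15$, $\gamma_5=\frac3{14}$, and $\gamma_D=\frac{D-4}{3D-10}$ for $D\ge6$. At diameter 2, polylogarithmically many rounds suffice. For $D\ge3$ and $n^{-1/20}\le\epsilon\le\frac12$, the complexity is exactly $\Theta(\log n/\sqrt\epsilon)$. Thus, for constant $\epsilon$, sublogarithmic time is impossible without direct communication, even at diameter 3.

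**Keywords:** PageRank, Distributed Algorithm, Lower Bound, Constant Diameter, Low-Congestion Shortcuts

## 1 Introduction

Das Sarma, Molla, Pandurangan and Upfal [7] gave two distributed algorithms for PageRank. The first moves random walks along the edges of the network and needs $O(\log n/\epsilon)$ rounds. The second stitches short walks together and needs $O(\sqrt{\log n}/\epsilon)$ rounds on undirected graphs. Stitching comes from [8], where a stitch costs time proportional to the diameter. In [7] it costs one round, because a node may contact any node whose identifier it knows.

This suggests that direct communication might be unnecessary when the diameter is constant. However, PageRank needs many stitches at once, and their routes may be congested.

The standard congestion lower bounds do not settle the matter. They use long paths joined to a narrow backbone, and they hide the backbone from the problem by edge weights or by marking a subgraph. In PageRank the network is itself the input. Every edge added to reduce the diameter also lets the walk escape from a long path, which weakens the signal that the path should carry. We quantify this conflict at every constant diameter.

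**Our Contributions.** All results are for simple, unweighted, undirected networks without direct communication. Put $\gamma_2=0$ and
$$\gamma_D=\frac{D-2}{4D-6}\quad(3\le D\le5),\qquad \gamma_D=\frac{D-4}{3D-10}\quad(D\ge6).$$
For $D\ge5$, $\gamma_D$ is the larger of these two fractions.

- For fixed $D\ge3$, bandwidth $B$ and $\frac{\log n}n\le\epsilon\le\frac12$, any constant relative error below 1 requires $\Omega(\min\{\epsilon^{-1/2},(n/B)^{\gamma_D}\})-1$ rounds (Theorem 3.3).
- For $n^{-1/20}\le\epsilon\le\frac12$, diameter 3 already requires $\Omega(\log n/\sqrt\epsilon)$ rounds, even with $B=n^{1/3}$ (Theorem 3.4). For constant $\epsilon$, the first algorithm of [7] is therefore optimal among algorithms that use only network edges.
- For fixed $D\ge2$, we compute PageRank in $\tilde O(n^{\gamma_D})$ rounds, even for inverse-polynomial reset probability and error (Theorem 4.7). Together with the known Chebyshev method, this matches the first lower bound up to polylogarithmic factors.

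The exponents lie strictly below those of minimum spanning tree (MST) at every diameter from 3 on.

| $D$ | 2 | 3 | 4 | 5 | 6 | 7 | limit |
|---|---|---|---|---|---|---|---|
| PageRank | 0 | 1/6 | 1/5 | 3/14 | 1/4 | 3/11 | 1/3 |
| MST | 0 | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 | 1/2 |

The two formulas for $\gamma_D$ come from a geometric fact (Lemma 4.4). In a graph of constant diameter, a level set of a personalized PageRank potential with $s$ nodes can be crossed in $\tilde O(s^{1/2})$ steps. It can also be crossed while touching its boundary only $\tilde O(s^{1/3})$ times. Our two families of hard networks correspond to these two estimates.

## 2 Background and Related Work

### 2.1 Distributed Computing Model

The network is a simple, unweighted, undirected graph $G=(V,E)$ with $n$ nodes and diameter at most $D$, a constant. Nodes have distinct identifiers of $b=\Theta(\log n)$ bits. Each node knows $n$, $D$, $\epsilon$ and its neighbors' identifiers. In a synchronous round it may send $B$ bits to each neighbor, and local computation is free. This is the model of [7] without direct communication. Our algorithms use $B=O(\log n)$.

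We assume that $n$ is sufficiently large. Hidden constants may depend on $D$ and on other fixed parameters, and a tilde hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

In this model, MST at constant diameter takes $\tilde\Theta(n^{(D-2)/(2D-2)})$ rounds. The lower bounds are from [17, 9, 6], and the upper bounds from [17, 13, 14]. Weighted Laplacian systems can be solved in $n^{o(1)}(\sqrt n+D)$ rounds, which is almost tight in general [10]. On a known topology, their complexity is within $n^{o(1)}$ of the shortcut quality [2], whose worst case at constant diameter is the MST bound. These lower bounds choose edge weights and do not apply to PageRank of the network itself.

### 2.2 PageRank

Let $d_v$ be the degree of $v$, $\Delta$ the diagonal degree matrix, $L$ the Laplacian, and $Q=I-\Delta^{-1}L$ the walk matrix. PageRank is the row vector satisfying $\pi=\frac\epsilon n\mathbf 1^\top+(1-\epsilon)\pi Q$. In a *$\delta$-approximation*, every node $v$ outputs a value in $(1\pm\delta)\pi_v$.

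Put $\lambda=\epsilon/(1-\epsilon)\in[\epsilon,2\epsilon]$ and $A_\lambda=L+\lambda\Delta$. Then
$$\pi_v=\frac{\lambda d_v}{n}\,y(v),\qquad\text{where }A_\lambda y=\mathbf 1. \tag{1}$$
Principal submatrices of $A_\lambda$ have nonnegative inverses. This gives the *comparison principle*: if $A_\lambda u\ge1$ on a set $X$ and $u\ge y$ outside $X$, then $u\ge y$ everywhere. The same holds with all inequalities reversed.

The personalized PageRank matrix is $K_\lambda=\lambda A_\lambda^{-1}\Delta=\epsilon(I-(1-\epsilon)Q)^{-1}$. It is stochastic and satisfies $d_vK_\lambda(v,x)=d_xK_\lambda(x,v)$. We write
$$\mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2,\qquad \|f\|^2=\sum_vd_vf(v)^2,\qquad \|f\|_\lambda^2=\mathcal E(f)+\lambda\|f\|^2 .$$

Later improvements of [7] use all-to-all communication. For constant $\epsilon$, they reach $O(\log\log n)$ rounds on undirected graphs in a congested clique model [18] and in massively parallel computation [15]. Lower bounds are known in the $k$-machine model [19]. Without such communication, one can use Chebyshev acceleration (see [21]).

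**Lemma 2.1 (known).** *For $\epsilon,\delta\ge n^{-O(1)}$, a $\delta$-approximation can be computed deterministically in $O(\log n/\sqrt\epsilon)$ rounds.*

*Proof.* It suffices to apply $K_\lambda$ to the vector $(1/d_v)_v$ with inverse-polynomial error. For $a=1-\epsilon$ and $|t|\le1$, the Chebyshev polynomials satisfy
$$\frac1{1-at}=\frac{1+2\sum_{i\ge1}\rho^iT_i(t)}{\sqrt{1-a^2}},\qquad \rho=\frac a{1+\sqrt{1-a^2}}\le\frac1{1+\sqrt\epsilon}.$$
The matrix $Q$ is self-adjoint for $\|\cdot\|$ with spectrum in $[-1,1]$, so $O(\log n/\sqrt\epsilon)$ terms suffice. The recurrence $T_{i+1}(Q)=2QT_i(Q)-T_{i-1}(Q)$ takes one round per term. It amplifies a rounding error by at most $i+1$ over $i$ steps, so $O(\log n)$-bit numbers suffice. ∎

## 3 Lower Bounds for PageRank

We use the backbones and the moving-cut argument of [17, 9, 6]. We also thicken paths to imitate weights, as was done for minimum cut in [11]. The new task is to find the least thickness at which a PageRank signal survives.

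### 3.1 Description of the Networks

A network has three parts.

**Backbone.** Fix integers $r\ge1$ and $w\ge2$, and let $\ell=w^r$. For even $r$, take a complete $w^2$-ary tree of depth $r/2$. For odd $r$, take $w$ such trees of depth $(r-1)/2$ and join their roots in a clique. The leaves, from left to right, are the *hubs* $h_1,\dots,h_\ell$. The backbone has at most $2\ell$ nodes and diameter $r$.

**Cables.** A cable has layers $1,\dots,\ell$ of $q$ nodes each, with consecutive layers completely joined. All cables are attached in one of two ways.

- *Type I.* Every node of layer $i$ is adjacent to $h_i$. We take $r=D-2$ and $R=1$.
- *Type II* (for $D\ge5$). Layer $i$ has one additional node, its *port*, adjacent to that layer and to $h_i$. We take $r=D-4$ and $R=q$.

**Ground.** All remaining nodes form a clique $Z$, and each of them is adjacent to $h_1$.

Every node outside the backbone is within distance 1 (type I) or 2 (type II) of a hub. The diameter is therefore at most $D$.

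Give layer $i$ and its port *position* $i$, and give $Z$ position 1. The position of a backbone node is the least index of a hub in its subtree. Put
$$k=rw^2\ell(B+1)+2 .$$

### 3.2 Analysis

**Lemma 3.1.** *Consider $2^k$ such networks, possibly with further nodes whose position and neighbors' positions are all 1. Suppose that they differ only in edges between nodes of position 1, and that correct outputs at position $\ell$ identify the network. Then an algorithm with at most $\ell-2$ rounds succeeds with probability at most $1/4$ on one of them.*

*Proof.* Only backbone edges join positions that differ by more than 1. At most $rw^2$ backbone edges join a position $\le t$ to a position $>t$. Indeed, each depth has at most one node with hubs on both sides, and the root clique has fewer than $w^2$ edges.

Fix the random bits. The initial states at positions $>1$ do not depend on the network. The states at positions $>t+1$ after round $t$ are determined by the states at positions $>t$ after round $t-1$ and by at most $rw^2$ messages.

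Each message, including silence, has at most $2^{B+1}$ possible values. So the outputs at position $\ell$ take at most $2^{k-2}$ joint values and are correct for at most a quarter of the networks. Averaging over the random bits finishes the proof. ∎

Take $2k$ cables. A cable is *grounded* if its first layer is completely joined to $Z$, and *free* otherwise. We always ground $k$ of them, and $k$ input bits determine the status of the others. For a large constant perfect square $\Gamma$, choose $q$ so that
$$qR=\Gamma\ell^2 .$$
Thus $q=\Theta(\ell^2)$ in type I and $q=\Theta(\ell)$ in type II.

**Lemma 3.2.** *Suppose $|Z|\ge n/2$ and $\frac{\log n}n\le\lambda\le\frac1{\Gamma\ell^2}$. On the last layer of a free cable, $y\ge R/4$. On the last layer of a grounded cable, $y\le(7/\Gamma+26/\log n)R$.*

*Proof.* Fix a free cable. Let $u$ equal $R/4$ on its layers, $\frac q{q+1}\cdot\frac R4$ on its ports, and 0 elsewhere. At a layer node, $Lu\le1/4$ and $\lambda d_vu(v)\le3\lambda qR/4\le3/4$. At a port, $Lu=0$ and $\lambda d_vu(v)\le1/4$. Elsewhere $A_\lambda u\le0$. Hence $y\ge u$.

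For the upper bound, let $\phi_1=7\ell/|Z|$ and $\phi_{i+1}=\phi_i+7(\ell-i)/q$. Then $\phi_i\le7\ell^2/q=7R/\Gamma\le R$. Define a new function $u$ as follows.

| Nodes | Value of $u$ |
|---|---|
| $Z$ | $0$ |
| backbone node at height $j$ above the hubs | $5R+j$ |
| layer of a free cable | $7R+1$ |
| port of a free cable | $7R$ |
| layer $i$ of a grounded cable | $\phi_i$ |
| its port | $\phi_i+6$ |

We check that $Lu\ge1$ outside $Z$.

- At a grounded layer node, the edges to other layers and to $Z$ contribute exactly 7. The remaining edge contributes at least $-6$.
- At a free layer node, $Lu$ is 3 in type I and 1 in type II.
- At any port, $Lu\ge q$.
- At an internal backbone node, $Lu\ge w^2-1$.
- At a hub in type I, each grounded cable contributes at least $4q$ and each free cable contributes $-3q$. In type II the contributions are at least $3q$ and exactly $-2q$. At least half the cables are grounded, and a parent contributes $-1$. So $Lu\ge q-1$.

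There are at most $|Z|/\ell$ first-layer nodes, so $Lu\ge-5R-7\ge-12R$ on $Z$. Degrees in $Z$ are at least $n/2$. Consequently $u'=u+26R/(\lambda n)$ satisfies $A_\lambda u'\ge1$ everywhere, and $y\le u'$. ∎

**Theorem 3.3.** *Fix $D\ge3$ and $\delta\in(0,1)$. There is $c>0$ such that, for $\frac{\log n}n\le\epsilon\le\frac12$, every algorithm that computes a $\delta$-approximation with probability at least $2/3$ on all networks of diameter at most $D$ needs at least*
$$c\cdot\min\{\epsilon^{-1/2},(n/B)^{\gamma_D}\}-1$$
*rounds.*

*Proof.* All last-layer nodes have the same degree. By (1) and Lemma 3.2, when $\Gamma$ is large enough in terms of $\delta$, their outputs reveal which cables are grounded. Lemma 3.1 then forces $\ell-1$ rounds.

The number of nodes outside $Z$ is $O(k\ell q)$. This is $O(B\ell^{4+2/(D-2)})$ in type I and $O(B\ell^{3+2/(D-4)})$ in type II. Use type I for $D\le5$ and type II for $D\ge6$, so that the exponent is $1/\gamma_D$.

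The hypotheses of Lemma 3.2 now hold whenever $\ell$ is at most a small constant times the stated minimum. Take the largest such $\ell=w^r$, which loses at most a factor $2^r$. If even $w=2$ is too large, the claim is vacuous for small $c$. ∎

For larger $\epsilon$ we can also obtain the logarithmic factor, by starting with a polynomially stronger signal.

**Theorem 3.4.** *Fix $\delta\in(0,1)$, and let $n^{-1/20}\le\epsilon\le\frac12$ and $B\le n^{1/3}$. Computing a $\delta$-approximation with probability at least $2/3$ on networks of diameter at most 3 requires $\Omega(\log n/\sqrt\epsilon)$ rounds.*

*Proof.* Use $k$ ungrounded cables of type I, with $r=1$, $q=\lceil n^{1/4}\rceil$ and $w=\ell=\lfloor\ln n/(40\sqrt\lambda)\rfloor$. Give each cable $q^2$ *feeder* nodes of position 1, all adjacent to $h_1$. If the cable's bit is 1, also match $q$ of its feeders to each node of its first layer. This uses $O(B\ell^3q^2)=o(n)$ nodes, and the rest form $Z$.

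Comparison with a constant gives $y\le1/\lambda$ everywhere. Consider a cable with bit 0, and let $u=2/(\lambda^2q)$ on it and $u=1/\lambda$ elsewhere. On the cable, $A_\lambda u\ge2/\lambda-1/\lambda\ge1$. Hence $y\le2/(\lambda^2q)\le2n^{-3/20}$ there.

Now consider a cable with bit 1. Define $\kappa\le2\sqrt\lambda$ by $\cosh\kappa=1+2\lambda$. Let $u$ equal $1/4$ on its feeders,
$$u_i=\frac{\cosh(\kappa(\ell-i))}{24\cosh(\kappa(\ell-1))}$$
on layer $i$, and 0 elsewhere. Then $A_\lambda u\le1$ at feeders. At layer 1, $A_\lambda u\le(4q+2)/24-q/4\le0$. At layer $i>1$, $A_\lambda u\le(1+\lambda-\lambda q)u_i\le0$. Elsewhere $A_\lambda u\le0$. Thus $y\ge u_\ell\ge n^{-1/20}/24$ on the last layer.

The two cases differ by a factor of at least $n^{1/10}/48$, and Lemma 3.1 applies. ∎

By Lemma 2.1, this is tight up to a constant factor once $B=\Omega(\log n)$.

## 4 A Matching Distributed PageRank Algorithm

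Put $T=n^{\gamma_D}$. We solve (1) with an additive multilevel preconditioner, in the style of [4]. Its building blocks are random functions supported on level sets of columns of $K_\lambda$. We then show that sums over these sets can be collected in $\tilde O(T)$ rounds.

Halving the regularizer from level to level is an idea used in [12]. The random scaling below follows precision sampling [3], and the filter is a count-min sketch [5]. We do not optimize logarithmic factors.

### 4.1 Description of Our Algorithm

Fix a level $\lambda\in[n^{-O(1)},1]$, write $K=K_\lambda$, and put $k_x(v)=K(v,x)+n^{-2}$. Then
$$A_\lambda k_x\ge0,\qquad \sum_xk_x(v)\le2,\qquad \sum_vd_vk_x(v)\le2d_x. \tag{2}$$
If each node $x$ holds a number $c(x)$, computing $\sum_xc(x)k_x$ takes one linear system in $A_\lambda$ and one global sum. By reversibility, one more system gives each $x$ an integer $a_x$ with $0\le a_x-\sum_vk_x(v)\le2$. Note that $\sum_xa_x\le4n$.

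Let $\sigma_x\in\{0,1\}^{2b}$ be the identifier of $x$ followed by its complement. A *trial* has three phases.

**Phase 1: Bumps.** Each $x$ independently draws $W_x$ with density $b^{-6}t^{-2}$ on $[1/8,2n^2]$, and takes $W_x=0$ with the remaining probability. Thus $\mu=\mathbb EW_x=O(b^{-5})$. Define
$$m_x=W_xk_x,\qquad z(v)=\sum_xm_x(v)\sigma_x,\qquad \psi_x(v)=\big(1-2\|z(v)-\sigma_x\|_1\big)_+ .$$
The nodes compute $z$ by solving $2b$ systems. The *bumps* $\psi_x$ have disjoint supports, and $v$ identifies its bump, if any, by rounding $z(v)$.

**Phase 2: Filters.** There are $\Theta(\log n)$ rows of $\Theta(\log n)$ buckets, with sufficiently large constants. Each $x$ chooses an independent uniform bucket in every row. For each bucket, $v$ computes the sum of $m_x(v)$ over its members and marks the bucket if the result exceeds $1/10$. We say that $v$ *accepts* $x$ if it has marked all buckets of $x$. Neighbors exchange their marks.

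**Phase 3: Trees.** Let $s_x=8W_xa_x$ and $p_x=\min\{1,Ts_x/n\}$. Every $x$ with $W_x>0$ starts a breadth-first search of depth $CT\log n$, for a large constant $C$. Its message contains $x$, its buckets and $p_x$. A newly reached node forwards the message over every edge that has an accepting endpoint. It uses each other edge independently with probability $\min\{1,p_x\log^3n\}$.

The trial defines the matrix
$$M=\sum_x\frac{\psi_x\psi_x^\top}{\|\psi_x\|_\lambda^2+\lambda d_x}.$$

> **Algorithm 1: Level-Set-PageRank**
>
> **Input (at every node):** $n$, $D$, $\epsilon$, $\delta$.
> **Output:** a $\delta$-approximation of PageRank.
>
> 1. Put $\lambda_i=2^{-i}$ and $C_{-1}=\Delta^{-1}$. Choose $J$ with $\lambda_J/2\le\epsilon/(1-\epsilon)\le\lambda_J$.
> 2. For $i=0,\dots,J$, run $b^{18}$ independent trials at level $\lambda_i$, solving their systems with preconditioner $C_{i-1}$. Let $C_i$ be $C_{i-1}$ plus the average of their matrices.
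> 3. Solve (1) with preconditioner $C_J$ and output $\pi_v$.

### 4.2 Correctness of the Preconditioner

For an edge $uv$, let $g_x(uv)=(\sqrt{k_x(u)}-\sqrt{k_x(v)})^2$ and $g(uv)=\sum_xg_x(uv)$. Also put $\bar k_x(uv)=k_x(u)+k_x(v)$. We often use
$$|k_x(u)-k_x(v)|\le\sqrt{2g_x(uv)\bar k_x(uv)}. \tag{3}$$
The first lemma is a discrete form of the classical Caccioppoli estimate.

**Lemma 4.1.** *Summing over edges, $\sum g_x=O(b\lambda d_x)$ and $\sum g\,\bar k_x=O(b^3\lambda d_x)$.*

*Proof.* Let $\Lambda=\ln(2n^2)$ and $\varphi=\ln(2/k_x)\in[0,\Lambda]$. For any function $\eta$, put
$$X=\sum_{uv}g_x(uv)(\eta_u^2+\eta_v^2),\quad Y=\sum_{uv}\bar k_x(uv)(\eta_u-\eta_v)^2,\quad N=\sum_vd_vk_x(v)\eta_v^2 .$$
By (2), $(\eta^2\varphi)^\top A_\lambda k_x\ge0$. Expand this over edges using
$$\eta_u^2\varphi_u-\eta_v^2\varphi_v=\tfrac{\eta_u^2+\eta_v^2}2(\varphi_u-\varphi_v)+\tfrac{\varphi_u+\varphi_v}2(\eta_u^2-\eta_v^2).$$
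Apply $(s-t)(\ln s-\ln t)\ge4(\sqrt s-\sqrt t)^2$ to the first term, and (3) with Cauchy–Schwarz to the second. This gives $2X\le2\Lambda\sqrt{XY}+\lambda\Lambda N$, and therefore
$$X\le\Lambda^2Y+\lambda\Lambda N. \tag{4}$$
Taking $\eta=1$ proves the first claim. For the second, apply (4) to every $k_{x'}$ with the same $\eta=\sqrt{k_x}$, and sum over $x'$. By (2),
$$\sum g\,\bar k_x\le4\Lambda^2\sum g_x+4\lambda\Lambda d_x .\qquad∎$$

**Lemma 4.2.** *For every $x$, $\mathbb E\|\psi_x\|_\lambda^2\le\lambda d_x$. Moreover, there is $\tau=\Theta(b^{-7})$ such that every vector $c$ satisfies*
$$\Big\|\tau^{-1}\sum_xc(x)\,\mathbb E\psi_x-Kc\Big\|_\lambda=O(b^{-3/2})\sqrt\lambda\,\|c\| .$$

*Proof.* Suppose $\psi_x(v)>0$. The coordinates where $\sigma_x$ vanishes show that $\sum_{x'\ne x}m_{x'}(v)<1/2$. Summing all coordinates shows that $|\sum_{x'}m_{x'}(v)-1|<1/(2b)$. Hence
$$\psi_x(v)>0\quad\Longrightarrow\quad m_x(v)\ge\tfrac14\ \text{ and }\ \sum_{x'}m_{x'}(v)\le\tfrac54. \tag{5}$$
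In particular $\psi_x^2\le4W_xk_x$, so $\mathbb E\|\psi_x\|^2\le8\mu d_x$.

Consider an edge $uv$ with $\psi_x$ positive at some end, and put $F=\sum_{x'}W_{x'}g_{x'}(uv)$. If $F\le1$, then (5) and Cauchy–Schwarz give
$$\sum_{x'}|m_{x'}(u)-m_{x'}(v)|\le\sqrt F(\sqrt5+\sqrt F)\le4\sqrt F.$$
So $|\psi_x(u)-\psi_x(v)|\le8b\sqrt F$, which also holds trivially if $F>1$. By (5), on every edge,
$$(\psi_x(u)-\psi_x(v))^2\le64b^2\Big(W_xg_x+4W_x\bar k_x\sum_{x'\ne x}W_{x'}g_{x'}\Big).$$
Independence and Lemma 4.1 give $\mathbb E\,\mathcal E(\psi_x)=O(\mu b^3+\mu^2b^5)\lambda d_x=o(\lambda d_x)$. This proves the first claim.

For the second, let $\zeta_x(v)=z(v)-m_x(v)\sigma_x$, which is independent of $W_x$. Substituting $t=W_xk_x(v)$ and using (5) gives
$$\mathbb E\psi_x(v)=b^{-6}k_x(v)\,\mathbb E\,h_x(\zeta_x(v)),\qquad h_x(\zeta)=\int_{1/4}^{5/4}\big(1-2\|(t-1)\sigma_x+\zeta\|_1\big)_+\frac{dt}{t^2}.$$
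The function $h_x$ is 8-Lipschitz in $\ell_1$, and $h_x(0)=\Theta(1/b)$ does not depend on $x$. Set $\tau=b^{-6}h_x(0)$ and write $\mathbb E\psi_x=\tau k_x(1+e_x)$. Since $b^2\mu=O(b^{-3})$, (2) and (3) give
$$|e_x(v)|=O(b^{-3}),\qquad |e_x(u)-e_x(v)|=O(b^{-3})\sqrt{g(uv)} .$$
Let $e=\sum_xc(x)k_xe_x$. By Cauchy–Schwarz, $\|e\|^2=O(b^{-6})\|c\|^2$ and
$$(e(u)-e(v))^2=O(b^{-6})\,g(uv)\sum_xc(x)^2\bar k_x(uv).$$
Lemma 4.1 now gives $\|e\|_\lambda^2=O(b^{-3})\lambda\|c\|^2$. The only other error is the constant function $n^{-2}\sum_xc(x)$, whose squared $\lambda$-norm is at most $\lambda\|c\|^2/n$. ∎

**Lemma 4.3.** *W.h.p., $\Omega(b^{-15})A_{\lambda_j}^{-1}\preceq C_j\preceq O(b)A_{\lambda_j}^{-1}$ for all $0\le j\le J$.*

*Proof.* Write $A=A_{\lambda_j}$ and $K_i=K_{\lambda_i}$. Let $M_i$ be the matrix of one trial at level $i$, and put $Y=\Delta^{-1}+\sum_{i\le j}M_i$.

Disjoint supports give $\|\sum c(x)\psi_x\|_{\lambda_i}^2\le2\sum c(x)^2\|\psi_x\|_{\lambda_i}^2$. By duality, $M_i\preceq2A_{\lambda_i}^{-1}\preceq2A^{-1}$. Also $A\preceq3\Delta$. Hence $Y\preceq O(b)A^{-1}$ always.

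Next fix $f$ with $\|f\|_{\lambda_j}=1$, and put $\xi=Af$. The identity $K_i-K_{i+1}=\frac12K_i(I-K_{i+1})$ gives
$$f=c_{-1}+\sum_{i=0}^jK_ic_i,$$
where $c_{-1}=(I-K_0)f$, $c_j=f$, and $c_i=\frac12(I-K_{i+1})f$ for $0\le i<j$. On an eigenvector of $\Delta^{-1}L$ with eigenvalue $\nu$, the operator $I-K_i$ multiplies by $\nu/(\nu+\lambda_i)$. It follows that $\|c_{-1}\|\le1$ and $\lambda_i\|c_i\|^2\le1$.

Multiply the decomposition by $\xi^\top$, replace each $K_ic_i$ using Lemma 4.2, and apply Cauchy–Schwarz. The denominators in $M_i$ have expectation at most $2\lambda_id_x$, so
$$1\le\sqrt{\xi^\top\Delta^{-1}\xi}+\sum_{i=0}^j\Big(\tau^{-1}\sqrt{2\,\xi^\top(\mathbb EM_i)\xi}+O(b^{-3/2})\Big).$$
There are $O(b)$ levels, so the error terms sum to at most $1/2$. Thus $\xi^\top(\mathbb EY)\xi=\Omega(\tau^2/b)$. Since $\xi^\top A^{-1}\xi=1$, we have $\mathbb EY\succeq\Omega(b^{-15})A^{-1}$.

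The matrix Chernoff bound [20] concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\alpha$, whose mean is at least $\beta I$. It says that the sum is at least $\beta I/2$ except with probability $ne^{-\beta/(8\alpha)}$. Apply it to $b^{18}$ copies of $A^{1/2}YA^{1/2}$. The failure probability is $ne^{-\Omega(b^2)}$. ∎

### 4.3 Time Complexity

Call a node of a set $S$ *exposed* if it has a neighbor outside $S$. We bound the shape of a level set by Agmon's method of exponential weights [1].

**Lemma 4.4.** *Let $f\ge0$ satisfy $Lf\le0$ at every node other than $x$. Suppose that its support $S$ is a proper subset of $V$ with $|S|\le s$, and that $f(v)\ge n^{-3}\max f>0$. Then $G[S]$ contains*

*(a) a path from $x$ to $v$ with $O(\sqrt{s\log n})$ edges, and*

*(b) a path from $x$ to $v$ with $O(s^{1/3}\log n)$ exposed nodes.*

*Proof.* The sum of $Lf$ over any component of $G[S]$ is positive, so $G[S]$ is connected and contains $x$. Normalize $\max f=1$.

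Let $\rho$ be a function on $S$ that vanishes at $x$ and changes by at most 1 along each edge. Put $F=e^\rho f$ on $S$ and $F=0$ elsewhere. Expanding squares gives
$$\mathcal E(F)=\sum_{u\in S}e^{2\rho_u}f_u(Lf)_u+\sum_{uw\in E(S)}f_uf_w(e^{\rho_u}-e^{\rho_w})^2\le n+2\sum_{uw\in E(S)}F_uF_w(\rho_u-\rho_w)^2 .$$
Suppose that
$$\sum_{uw\in E(S)}F_uF_w(\rho_u-\rho_w)^2\le\tfrac14\mathcal E(F). \tag{6}$$
Then $\mathcal E(F)\le2n$. A path of at most $D$ edges leads from $v$ out of $S$, so $F_v^2\le2Dn$. Hence **(6) implies $\rho(v)=O(\log n)$**. We make two choices of $\rho$.

(a) Layer $G[S]$ by distance from $x$. Let $n_i$ be the size of layer $i$, and $F_i^*$ the maximum of $F$ on it. A shortest path from a maximizing node to $V\setminus S$ has energy at least $(F_i^*)^2/D$. Until it leaves $S$, it stays within $D-1$ layers of $i$. So each edge lies on at most $2D$ of these paths, and $\sum_i(F_i^*)^2\le2D^2\mathcal E(F)$.

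Let $\rho$ be constant on layers and increase by $1/(3D\sqrt{n_in_{i+1}})$ from layer $i$ to layer $i+1$. Since $G$ is simple, at most $n_in_{i+1}$ edges join these layers. The left side of (6) is therefore at most $\sum_iF_i^*F_{i+1}^*/(9D^2)\le\frac29\mathcal E(F)$. If $v$ is in layer $j$, then
$$O(\log n)\ge\rho(v)\ge\frac2{3D}\sum_{i<j}\frac1{n_i+n_{i+1}}\ge\frac{j^2}{3Ds}.$$

(b) Put $q=s^{2/3}$. Call a node of $S$ *heavy* if it has more than $q$ neighbors in $S$, and *light* otherwise. Give an edge of $G[S]$ length $1/(3\sqrt q)$ if it has a light exposed endpoint, and length 0 otherwise. Let $\rho$ be the distance from $x$.

Charge each edge of positive length to a light exposed endpoint $u$, and use $F_uF_w\le\frac32F_u^2+\frac12(F_u-F_w)^2$. The sum of $F_u^2$ over exposed nodes is at most $\mathcal E(F)$. So the left side of (6) is again at most $\frac29\mathcal E(F)$. Thus some path $P$ from $x$ to $v$ has $O(\sqrt q\log n)$ light exposed nodes.

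Add to $P$ all edges of $G[S]$ at heavy nodes, and let $P'$ be an $x$–$v$ path with the fewest edges in the resulting graph. Heavy nodes at least three steps apart on $P'$ have disjoint neighborhoods in $S$, so $P'$ has at most $3s/q$ heavy nodes. Every node of $P'$ outside $P$ is heavy or next to a heavy node on $P'$. Hence $P'$ has $O(\sqrt q\log n+s/q)$ exposed nodes. ∎

Kogan and Parter [14] introduced random edge sampling to shorten paths at every constant diameter. We need a version with an arbitrary sampling rate and an arbitrary set of useful nodes, and give a direct proof.

**Lemma 4.5.** *Let $H\subseteq G$, $U\subseteq V$, $r\ge0$ and $0<p\le1$. Suppose any two nodes of $U$ are joined in $G$ by a path with at most $D$ edges, at most $r$ of which lie outside $H$. Let $P$ be a path in $H$ with $N$ nodes outside $U$. Add each edge of $G$ to $H$ independently with probability $\min\{1,p\log^3n\}$. Then w.h.p. the ends of $P$ are at distance $O(N+p^{-r/2})$.*

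*Proof.* A *sample* adds each edge to $H$ with probability $p$. We can afford $O(\log^2n)$ independent samples. Two nodes are *linked* if, after a sample, a path of at most $2D$ edges joins them. A member of a list is *bypassed* if an earlier member is linked to a later one. Put $t=2\lceil p^{-r/2}\rceil+1$.

*Claim: in any list of $t$ distinct nodes of $U$, some member is bypassed by one sample with probability at least a constant $c_D>0$.*

We use the second moment method. Suppose that the expected number of present paths in a family is $\beta\ge1$, and that conditioning on any one path being present raises it to at most $\beta+O(1)$. Then some path is present with probability $\Omega(1)$.

For a member $a$ and a node $w$, let $\phi_j(a,w)$ be the largest presence probability of an $a$–$w$ path with at most $j$ edges, or 0 if there is none. Put $\Phi_j(w)=\sum_a\phi_j(a,w)$, so that $\Phi_0\le1$.

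First suppose that $\Phi_j(w)\ge4$ for some $w$ and some $j\le D$, and take $j$ minimal. Each term is at most 1. So there is a member $u$ such that the terms before $u$ sum to at least 1, as do the terms after $u$.

On either side, take the maximizing paths to $w$, and condition on one of them, $P_0$. Paths sharing no edge with $P_0$ are unaffected. Every other path first meets $P_0$ after at most $j-1$ edges, none of which is in $P_0$. These paths contribute at most $\sum_{w'\in P_0}\Phi_{j-1}(w')\le4(D+1)$. So each side reaches $w$ with constant probability. The two events are increasing, hence positively correlated by Harris's inequality, and together they bypass $u$.

Otherwise $\Phi_D<4$ everywhere. Let $u$ be the middle member. For each pair on opposite sides of $u$, fix one path as in the hypothesis. Then $\beta\ge\lceil p^{-r/2}\rceil^2p^r\ge1$. Condition on one such path $P_0$. For a path that meets $P_0$, consider its parts before the first meeting and after the last. They are edge-disjoint from each other and from $P_0$. Such paths therefore contribute at most $(\sum_{w\in P_0}\Phi_D(w))^2=O(1)$. This proves the claim.

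Now list the nodes of $U$ on $P$ in order. By the claim, fewer than $t$ members have bypass probability below $c_D$. After $O(\log n)$ fresh samples, all other members are bypassed w.h.p.

Each link bypasses an interval of the list. Take a minimal family of these intervals with the same union, and sort it. By minimality, intervals two apart in this order are separated by at least one member. So we may delete the members in all odd intervals, or those in all even intervals, while keeping the ends of the corresponding links. One of these choices deletes at least half the bypassed members.

The excess of the list's length over $t$ is thus halved. After $O(\log n)$ stages, at most $t$ members remain. Consecutive survivors are either linked or consecutive in the original list, which gives a walk of length $O(N+t)$. ∎

**Lemma 4.6.** *W.h.p., the tree of every $x$ contains the support of $\psi_x$. Building all trees of a trial, or computing and broadcasting one sum on each of them, takes $\tilde O(T)$ rounds.*

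*Proof.* **Depth.** Fix the outcomes of Phases 1 and 2 and a node $v$ with $\psi_x(v)>0$. Let $f=(m_x-1/8)_+$, let $S$ be its support, and let $H$ consist of the edges with an endpoint in $S$. Every node of $S$ accepts $x$, so the search can use all of $H$. Also $|S|\le8\sum_um_x(u)\le s_x$.

Only coins leading to unreached nodes affect the search, and each edge has at most one such coin. We may therefore treat undirected edges as independently sampled. If $S=V$ or $p_x=1$, depth $D$ suffices.

Otherwise Lemma 4.4 applies. Indeed, $Lm_x\le0$ away from $x$, and $f$ inherits this by convexity. Also $\max f\le4n^2$, while $f(v)\ge1/8$ by (5). There are three cases.

1. If $s_x\le T^2$, Lemma 4.4(a) gives a path of length $O(T\log n)$ in $H$.
2. If $T^2<s_x\le T^3$, take the path of Lemma 4.4(b), and let $U$ be the unexposed nodes of $S$. On any path between two such nodes, the first two and last two edges lie in $H$. Lemma 4.5 applies with $r=(D-4)_+$, $N=O(T\log n)$ and $p_x\ge T^3/n$.
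3. If $s_x>T^3$, take any $x$–$v$ path in $G[S]$, and let $U=S$. Lemma 4.5 applies with $r=D-2$, $N=0$ and $p_x\ge T^4/n$.

The definition of $\gamma_D$ gives exactly the two inequalities needed:
$$(n/T^3)^{(D-4)_+/2}\le T,\qquad (n/T^4)^{(D-2)/2}\le T .$$
So $v$ is reached within $O(T\log n)$ steps w.h.p. Take a union bound over $x$ and $v$.

**Congestion.** For each $v$, the variables $\min\{1,m_x(v)\}$ are independent and have total mean at most $2\mu$. Their sum is $O(\log n)$ w.h.p. Hence only $O(\log n)$ nodes $x$ have $m_x(v)>1/25$.

For any other $x$, its bucket is marked only if the other members contribute at least $1/25$. Only $O(\log n)$ buckets per row have this property, so $x$ passes a row with probability at most $1/2$. Thus w.h.p. each node accepts $O(\log n)$ searches.

The $p_x$ are independent, lie in $[0,1]$, and have total mean at most $32\mu T$. Chernoff bounds, first for $\sum_xp_x$ and then for the edge coins, show that w.h.p. each edge is used by at most $\Lambda'=O(T\log^4n)$ searches.

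**Scheduling.** As in [16], each root delays its search by a uniform number of time slots in $\{1,\dots,\Lambda'\}$. A search crosses an edge at most once in each direction, so w.h.p. each edge carries $O(\log n)$ messages per slot. A slot takes polylogarithmically many rounds. Reversing the schedule collects sums, and replaying it broadcasts them. ∎

**Theorem 4.7.** *Fix $D\ge2$ and $c>0$. Let $n^{-c}\le\epsilon\le\frac12$ and $\delta\ge n^{-c}$. On networks of diameter at most $D$, Algorithm 1 computes a $\delta$-approximation w.h.p. in $\tilde O(n^{\gamma_D})$ rounds, using $O(\log n)$-bit messages.*

*Proof.* Each root obtains $\|\psi_x\|_\lambda^2=\sum_v\psi_x(v)(A_\lambda\psi_x)(v)$ by one sum over its tree. Multiplying by $M$ then takes one sum and one broadcast per tree. By Lemma 4.6, any $C_i$ can be applied in $\tilde O(T)$ rounds.

Halving $\lambda$ changes $A_\lambda$ spectrally by at most a factor 2, and $\Delta\preceq A_1\preceq3\Delta$. By Lemma 4.3, every system $Af=\xi$ in the algorithm therefore has a preconditioner $C$ with relative condition number $O(b^{16})$. With a suitable $\alpha=\Theta(1/b)$, the iteration $f\leftarrow f+\alpha C(\xi-Af)$ contracts the error in the $A$-norm by $1-\Omega(b^{-16})$. It reaches any inverse-polynomial accuracy in $O(b^{17})$ steps. There are polylogarithmically many systems, so the total time is $\tilde O(T)$.

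It remains to account for rounding. All quantities are polynomially bounded, the denominators in $M$ are at least $\lambda_J\ge n^{-c}$, and $\psi_x$ is Lipschitz in $z$. Computing $z$ within $n^{-c'}$ therefore perturbs $C_i$ by $n^{-c'+O(1)}$ in norm. Since $A_{\lambda_i}^{-1}\succeq I/(3n)$, Lemma 4.3 survives for a large constant $c'$. These errors do not accumulate across levels, because each $z$ is computed afresh from the exact matrix $A_{\lambda_i}$.

The thresholds in Phase 2 have constant slack. Finally, rounding messages to $O(\log n)$ bits adds an arbitrarily small inverse-polynomial error to each step of a contracting iteration. As $\pi_v\ge\epsilon/n$, this gives the required relative error. ∎

Combining Lemma 2.1 with Theorems 3.3 and 4.7 gives the main result.

**Corollary 4.8.** *Fix $D\ge3$ and $\delta\in(0,1)$. With polylogarithmic bandwidth and $\frac{\log n}n\le\epsilon\le\frac12$, the randomized round complexity of $\delta$-approximating PageRank on simple, unweighted, undirected networks of diameter at most $D$, without direct communication, is $\tilde\Theta(\min\{\epsilon^{-1/2},n^{\gamma_D}\})$.*

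## 5 Conclusion

A constant diameter does not replace direct communication. From diameter 3 on, Chebyshev iteration is optimal up to polylogarithmic factors until $\epsilon$ falls to about $n^{-2\gamma_D}$. From there down to $\epsilon=(\log n)/n$, the complexity stays at $\tilde\Theta(n^{\gamma_D})$. We leave open the exact polylogarithmic complexity at diameter 2 and the corresponding exponents for directed graphs.
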